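# A Short Proof of the Blind Group Testing Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** In blind group testing, a set of defective items must be recovered from pooled tests whose noise law is unknown. Huleihel, Elishco and Médard studied the decoder that compares the empirical mutual information of each item with a threshold $\gamma$. Their main theorem bounds the probability of accepting a given non-defective item by $Ce^{-\gamma}$, which yields sufficient conditions for exact recovery. We give a short, elementary proof with $C=15$, valid for every channel, Bernoulli design, number of tests and threshold. Its only outside input is Stirling's bound for a binomial coefficient, and it avoids a moment estimate in the original argument that does not hold. A pointwise comparison with the ordinary information density then gives the sample complexity results, without any concentration inequality for the plug-in estimator.

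## I. INTRODUCTION

Group testing, introduced by Dorfman [2], asks for the $d$ defective items among $p$ to be found by testing pools of items. A survey of its many variants is given in [3]. The variant considered here has the following features.

- **Pool design:** The $n$ pools are drawn at random before any outcome is seen.
- **Noise:** Each outcome depends, through an unknown channel, on the number of defectives in the pool.
- **Performance measure:** The defective set must be recovered exactly, with probability tending to one.

A simple decoder decides on each item separately. For a known channel, this approach was analyzed by Malyutov and Mateev [4] for bounded $d$, and by Scarlett and Cevher [5] for growing $d$. For an unknown channel, one can replace the log-likelihood ratio by the empirical mutual information; see [6] for bounded $d$. Huleihel, Elishco and Médard [1] treated this blind decoder for general $d$. We reprove their main result, which consists of an error bound [1, Theorem 1] and the resulting conditions on $n$ [1, Theorem 2].

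The difficulty is to show that the unnormalized empirical mutual information $\hat\imath_n$ of two independent binary sequences exceeds $\gamma$ with probability at most $Ce^{-\gamma}$, where $C$ depends on neither $n$ nor $\gamma$. General bounds on the empirical divergence of a multinomial [7], [8] do not give this, because the divergence of a $2\times2$ table has three degrees of freedom and its tail carries a factor growing with $\gamma$. The closest work on the table itself is that of Harremoës [9]. He bounds the probability of a single table without empty cells in terms of its mutual information, and conjectures Gaussian tail bounds given the margins.

The argument in [1] applies Markov's inequality to $e^{\hat\imath_n}$. It estimates the mean using type-class asymptotics, a decomposition into divergence shells, Pinsker's inequality and two counting lemmas. That mean is in fact unbounded (Remark 1). We instead bound the tail directly from an exact formula for the probability of a table. One change of measure handles all tables outside a corner, and the corner contributes a geometric series.

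For defective items, we use the fact that the empirical channel maximizes the likelihood. This one inequality replaces the bias estimate quoted in [1]. In the applications [1, Corollaries 2–4], it also replaces McDiarmid's inequality, a second computation with types, and an expansion of Sibson's information. The joint decoder of [1] is a separate matter and is not considered here.

Sections II and III fix the notation and the model. The results are stated in Section IV and proved in Section V, and Section VI concludes.

## II. NOTATION

Logarithms are natural, $h$ is the binary entropy function, and $D_{\rm KL}$ is relative entropy. Boldface letters denote binary vectors of length $n$, and the weight of a vector is its number of ones. Empirical distributions are written $\hat P_{\mathbf y}$ and $\hat P_{\mathbf y|\mathbf x}$. Limits are taken as $p\to\infty$ unless stated otherwise.

For integers $0\le k\le m$ with $m\ge1$, let
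$$
w_m(k)\triangleq\binom mk e^{-mh(k/m)} .
$$
This is the mass that ${\rm Bin}(m,k/m)$ puts on its mode $k$. It is also the largest mass that any law ${\rm Bin}(m,q)$ puts on $k$. Stirling's bounds [10, Ch. 10, Lemma 7] state that, for $0<k<m$,
$$
\sqrt{\frac{m}{8k(m-k)}}\le w_m(k)\le\sqrt{\frac{m}{2\pi k(m-k)}} .
$$
Put $k^*=\min\{k,m-k\}$. Since $k^*/2\le k(m-k)/m\le k^*$, and $w_m(k)=1$ when $k^*=0$, we have for all $0\le k\le m$
$$
(8k^*+1)^{-1/2}\le w_m(k)\le(2k^*+1)^{-1/2}. \tag{1}
$$

## III. PROBLEM FORMULATION

The defective set is uniform among the $d$-subsets of $\{1,\dots,p\}$, where $1\le d<p$. By symmetry we take it to be $\{1,\dots,d\}$. The $n\times p$ test matrix has i.i.d. Bernoulli$(q)$ entries, where $q=\nu/d\in(0,1)$ and $\nu$ is a constant or a function of $d$ alone. Its $j$th column is $\mathbf X_j$.

Given the matrix, the binary outcomes $\mathbf Y$ are independent, and the law of each depends only on the number of defectives in its test. This channel is arbitrary and may vary with $p$. We write $(X_1,\dots,X_p,Y)$ for a single test and its outcome, and $I\triangleq I(X_1;Y)$.

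**Separate decoding:** The empirical information density is
$$
\hat\imath_n(\mathbf x,\mathbf y)\triangleq\sum_{i=1}^n\log\frac{\hat P_{\mathbf y|\mathbf x}(y_i|x_i)}{\hat P_{\mathbf y}(y_i)},
$$
which is $n$ times the mutual information of the joint empirical distribution. The blind decoder declares item $j$ defective if and only if
$$
\hat\imath_n(\mathbf X_j,\mathbf Y)>\gamma. \tag{2}
$$
Its error probability $P_e$ is the probability that the declared set differs from the defective set. In the analysis only, we also use the ordinary information density
$$
\imath_n(\mathbf x,\mathbf y)\triangleq\sum_{i=1}^n\log\frac{P_{Y|X_1}(y_i|x_i)}{P_Y(y_i)} .
$$
The variable $\imath_n(\mathbf X_1,\mathbf Y)$ is a sum of i.i.d. terms and has mean $nI$. Except in Theorem 1, we assume $I>0$.

## IV. MAIN RESULTS

### A. Separate Decoding

The first result is [1, Theorem 1], with an explicit constant.

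**Theorem 1.** *For every channel and all $n,p,d,q,\gamma$, the decoder (2) satisfies*
$$
P_e\le d\,\mathbb P[\hat\imath_n(\mathbf X_1,\mathbf Y)\le\gamma]+15\,(p-d)\,e^{-\gamma}.
$$

**Remark 1.** The proof in [1, (42)–(45)] asserts that $\mathbb Ee^{\hat\imath_n}$ is bounded for independent sequences. For fixed non-degenerate marginals, however, Wilks' theorem [11] says that $2\hat\imath_n$ converges in law to $Z^2$ as $n\to\infty$, where $Z$ is standard normal. Since $\mathbb Ee^{Z^2/2}=\infty$, Fatou's lemma gives $\mathbb Ee^{\hat\imath_n}\to\infty$. The faulty step bounds the marginal divergences from below by the joint divergence. This remark concerns the draft cited in [1]; we have not checked the later versions.

The next result is [1, Theorem 2].

**Theorem 2.** *Fix $\delta_1\in(0,1)$, let $\delta_2\to0$, and put $\gamma_0=\log\frac{p-d}{\delta_2}$. Suppose that*
$$
\mathbb P\big[\hat\imath_n(\mathbf X_1,\mathbf Y)\le(1-\delta_1)\,\mathbb E\hat\imath_n(\mathbf X_1,\mathbf Y)\big]\le\psi_n(\delta_1), \tag{3}
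$$
*and that*
$$
n\ge\frac{\gamma_0}{(1-\delta_1)I},\qquad d\,\psi_n(\delta_1)\to0. \tag{4}
$$
*Then $P_e\to0$ for $\gamma=\gamma_0-1$, and also for $\gamma=\gamma_0$.*

The statement in [1] uses $\gamma_0$, but its proof allows a bounded shift by rescaling $\delta_2$ [1, (47)–(49)]. The threshold $\gamma_0-1$ is the counterpart of that argument. Appendix A covers the unshifted threshold and is needed nowhere else.

The same ideas show that hypothesis (3) can be bypassed.

**Theorem 3.** *For every $t>0$, the decoder (2) satisfies*
$$
P_e\le d\,\mathbb P[\imath_n(\mathbf X_1,\mathbf Y)\le\gamma+t]+15\,(p-d)\,e^{-\gamma}+\frac1t .
$$

**Corollary 1.** *Suppose that $P_{Y|X_1}(y|x)\le B\,P_Y(y)$ for all $x,y$, where $B$ is a constant. There is a constant $\kappa=\kappa(B)$ such that $P_e\to0$ with $\gamma=\log p+\log\log p$ whenever, for some fixed $\eta>0$,*
$$
nI\ge(1+\eta)\Big(\sqrt{\log p}+\sqrt{2\kappa\log d}\Big)^2. \tag{5}
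$$

### B. Comparison and Examples

For a known channel, [5, Theorem 2] proves exact recovery under (4), with $\imath_n$ in place of $\hat\imath_n$ in (3). Under those hypotheses, take $t=\frac12\log(1/\delta_2)$ and $\gamma=\gamma_0-t$ in Theorem 3. Then
$$
P_e\le d\,\psi_n(\delta_1)+15\sqrt{\delta_2}+1/t\to0 .
$$
Thus the blind decoder attains those known-channel guarantees with the same number of tests, at every sparsity level. For these guarantees, this answers the question in [1, Section VI] about a loss in the constants.

Corollary 1 contains the three applications in [1].

*1) Fixed defective set size:* If $d$ is bounded, then so is $P_{Y|X_1}/P_Y=P_{X_1|Y}/P_{X_1}\le1/\min\{q,1-q\}$. Hence $n\ge(1+\eta)(\log p)/I$ suffices for every $\eta>0$. This is [1, Corollary 2].

*2) Small $\theta$:* Let $Y$ be the OR of the defective entries, flipped with a fixed probability $\mu\in[0,1/2)$. Choose $q$ so that $(1-q)^d=1/2$. Then $Y$ is uniform, so we may take $B=2$. For $d=\Theta(p^\theta)$, it suffices that
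$$
n\ge(1+\eta)\big(1+\sqrt{2\kappa\theta}\big)^2\,\frac{\log p}{I}.
$$
Letting $\theta\to0$ gives [1, Corollary 3].

*3) General scaling:* In the same model $q\ge1/(2d)$, and
$$
I\ge q\,D_{\rm KL}(P_{Y|X_1=1}\|P_Y)=q\,[\log2-h(\mu)].
$$
Hence $O(d\log p)$ tests suffice for every $\theta\in(0,1)$. This is [1, Corollary 4].

## V. PROOFS OF MAIN RESULTS

### A. Proof of Theorem 1

As in [1] and [5], we take a union bound over the items. The column of a non-defective item is independent of $\mathbf Y$, so it suffices to prove the following.

**Lemma 1.** *If $\mathbf y$ is fixed and $\mathbf X$ has i.i.d. Bernoulli$(q)$ entries, then $\mathbb P[\hat\imath_n(\mathbf X,\mathbf y)>\gamma]\le(8+2\pi)e^{-\gamma}$.*

*Proof:* Let $\mathbf y$ have $m$ ones and $m'$ zeros. The statistic vanishes if $\mathbf y$ is constant, and is unchanged if either argument is complemented. We may therefore assume that $1\le m\le m'$ and $\gamma>0$.

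Suppose that $\mathbf x$ disagrees with $\mathbf y$ at $u$ of its ones and $v$ of its zeros. Then $\mathbf x$ has weight $s=m-u+v$, and $\hat\imath_n(\mathbf x,\mathbf y)$ equals
$$
L(u,v)=nh(s/n)-mh(u/m)-m'h(v/m').
$$
Let $b(s)$ be the probability that $\mathbf X$ has weight $s$. All vectors of that weight are equally likely, so the pair $(u,v)$ has probability
$$
P(u,v)=\frac{\binom mu\binom{m'}v}{\binom ns}\,b(s)=w_m(u)\,w_{m'}(v)\,e^{-L(u,v)}\,\frac{b(s)}{w_n(s)}. \tag{6}
$$

The function $L$ vanishes on the line $u/m+v/m'=1$. Complementing $\mathbf X$ exchanges the two sides of this line and replaces $q$ by $1-q$. It is thus enough to show, for every $q$, that the set of integer points
$$
\mathcal E=\{(u,v):\ L(u,v)>\gamma,\ \ u/m+v/m'<1\}
$$
has probability at most $(4+\pi)e^{-\gamma}$. We split it using the square $\mathcal K=[0,m/3]^2$.

*Outside the square.* Fix $s$. Among the points of $\mathcal E\setminus\mathcal K$ of weight $s$, if there are any, let $(u,v)$ have the largest $u$. All of them have the form $(u-k,v-k)$ with $k\ge0$. We tilt to this extreme point, as in Chernoff's method [12]. Let $f$ and $g$ be the mass functions of ${\rm Bin}(m,u/m)$ and ${\rm Bin}(m',v/m')$. Then
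$$
\frac{P(u-k,v-k)}{P(u,v)}=\frac{f(u-k)\,g(v-k)}{w_m(u)\,w_{m'}(v)}\left[\frac{uv}{(m-u)(m'-v)}\right]^k .
$$
The bracket is less than one because $u/m+v/m'<1$. Also, $\sum_kf(u-k)g(v-k)\le\min\{\max f,\max g\}$. By (6), the points under consideration have total probability at most
$$
e^{-\gamma}\,b(s)\,\frac{\min\{w_m(u),w_{m'}(v)\}}{w_n(s)}. \tag{7}
$$
Let $M$ be the larger of $\min\{u,m-u\}$ and $\min\{v,m'-v\}$. Then $\min\{s,n-s\}\le4M$:

- If $u\ge m/2$, then $v<m'/2$ and $s=(m-u)+v\le2M$.
- If $v\ge m'/2$, then $u<m/2$ and $n-s=u+(m'-v)\le2M$.
- Otherwise $M=\max\{u,v\}>m/3$, and $s\le m+v\le4M$.

By (1), the fraction in (7) is at most $\sqrt{(32M+1)/(2M+1)}\le4$. Summing over $s$ gives $P(\mathcal E\setminus\mathcal K)\le4e^{-\gamma}$.

*Inside the square.* Since $b(s)\le w_n(s)$, (6) and (1) give
$$
P(u,v)\le\frac{e^{-L(u,v)}}{\sqrt{(2u+1)(2v+1)}}. \tag{8}
$$
In the interior of $\mathcal K$,
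$$
-\frac{\partial L}{\partial u}=\log\frac{1+(m'-v)/u}{1+v/(m-u)},\qquad
-\frac{\partial L}{\partial v}=\log\frac{1+(m-u)/v}{1+u/(m'-v)} .
$$
Both numerators are at least $3$, and both denominators are at most $3/2$. By continuity, a unit increase in either coordinate within $\mathcal K$ lowers $L$ by at least $\log2$.

Consequently, for each integer $k\ge0$, no two integer points of $\mathcal K$ in the layer
$$
\gamma+k\log2<L\le\gamma+(k+1)\log2
$$
are comparable coordinatewise. If the layer has $N$ points, listed by increasing $u$, the $i$th therefore has $u\ge i-1$ and $v\ge N-i$. By (8) and the convexity of $[z(N-z)]^{-1/2}$, the layer has probability at most
$$
2^{-k}e^{-\gamma}\sum_{i=1}^N\frac1{2\sqrt{(i-\frac12)(N-i+\frac12)}}
\le2^{-k}e^{-\gamma}\int_0^N\frac{dz}{2\sqrt{z(N-z)}}
\le\frac\pi2\,2^{-k}e^{-\gamma}.
$$
Summing over $k$ gives $P(\mathcal E\cap\mathcal K)\le\pi e^{-\gamma}$. ∎

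### B. Proof of Theorems 2 and 3

Let $\Delta=nD_{\rm KL}(\hat P_{\mathbf Y}\|P_Y)\ge0$. It is a standard fact that the empirical channel maximizes the conditional likelihood. Replacing it by $P_{Y|X_1}$ in the definition of $\hat\imath_n$ gives, for every $j$,
$$
\hat\imath_n(\mathbf X_j,\mathbf Y)\ge\imath_n(\mathbf X_j,\mathbf Y)-\Delta. \tag{9}
$$
Moreover, $\log z\le z-1$ gives
$$
\mathbb E\Delta\le n\sum_y\frac{{\rm Var}\,\hat P_{\mathbf Y}(y)}{P_Y(y)}=\sum_y\big(1-P_Y(y)\big)=1. \tag{10}
$$

Hence $\mathbb E\hat\imath_n(\mathbf X_1,\mathbf Y)\ge nI-1$, and (4) implies $(1-\delta_1)\mathbb E\hat\imath_n(\mathbf X_1,\mathbf Y)\ge\gamma_0-1$. For $\gamma=\gamma_0-1$, Theorem 1 and (3) now give
$$
P_e\le d\,\psi_n(\delta_1)+15e\,\delta_2\to0.
$$
This proves Theorem 2 for that threshold; for $\gamma=\gamma_0$, see Appendix A.

For Theorem 3, note that $\Delta$ is the same for all items, and that $\mathbb P[\Delta>t]\le1/t$ by (10). When $\Delta\le t$, (9) shows that a defective item $j$ is missed only if $\imath_n(\mathbf X_j,\mathbf Y)\le\gamma+t$. A union bound and Lemma 1 finish the proof. ∎

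### C. Proof of Corollary 1

Let $R=P_{Y|X_1}(Y|X_1)/P_Y(Y)$ and $Q=P_{X_1}\times P_Y$, so that $\mathbb E_QR=1$ and $\mathbb E_Q[R\log R]=I$. Define
$$
\kappa=\sup_{0<z\le B,\ z\ne1}\frac{\max\{z,\sqrt z\}\log^2z}{z\log z-z+1}.
$$
The ratio tends to $0$ at $z=0$ and to $2$ at $z=1$, so $2\le\kappa<\infty$. For $0\le\rho\le1/2$, Taylor's theorem in $\rho$ gives
$$
z^{1-\rho}\le z-\rho z\log z+\tfrac12\kappa\rho^2(z\log z-z+1),\qquad0\le z\le B.
$$
Thus $\mathbb ER^{-\rho}=\mathbb E_QR^{1-\rho}\le\exp(-\rho I+\kappa\rho^2I/2)$. Chernoff's bound with $\rho=\varepsilon/\kappa$ yields
$$
\mathbb P[\imath_n(\mathbf X_1,\mathbf Y)\le(1-\varepsilon)nI]\le e^{-\varepsilon^2nI/(2\kappa)},\qquad0<\varepsilon\le1. \tag{11}
$$

Take $t=\log\log p$ and $\varepsilon=\sqrt{2\kappa(\log d+t)/(nI)}$. For large $p$, (5) gives $\sqrt{\gamma+t}\le(1-\varepsilon)\sqrt{nI}$. Hence $\varepsilon<1$ and $\gamma+t\le(1-\varepsilon)nI$. Theorem 3 and (11) then give $P_e\le16e^{-t}+1/t\to0$. ∎

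## VI. CONCLUSION

The analysis of blind separate decoding rests on two facts. For a non-defective item, the empirical information density obeys the known-channel tail bound up to an absolute constant. For a defective item, it is at least the true information density minus a term that is common to all items and has mean at most one.

We have not optimized the constant in Lemma 1. It cannot be less than one, since for $q=m/n$ the event $\mathbf X=\mathbf y$ has probability exactly $e^{-\hat\imath_n(\mathbf y,\mathbf y)}$. Its best value remains to be determined.

## APPENDIX A
## THE UNSHIFTED THRESHOLD IN THEOREM 2

By (4), $nI\to\infty$, and hence $n\to\infty$. We may treat the subsequences with $d=1$ and $d\ge2$ separately. If $d=1$, then $q$ is fixed and (11) holds with $B=1/\min\{q,1-q\}$. Theorem 3 with $t=\delta_1nI/2$, together with (11) for $\varepsilon=\delta_1/2$, gives $P_e\to0$ for $\gamma=\gamma_0$.

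Now let $d\ge2$. We show that $\mathbb E\hat\imath_n(\mathbf X_1,\mathbf Y)\ge nI$ for large $p$. The argument of Section V-B then applies with no shift.

The statistic vanishes when $\mathbf X_1$ or $\mathbf Y$ is constant. By (3), each marginal probability $z$ of $(X_1,Y)$ therefore satisfies $(1-z)^n\le\psi_n(\delta_1)\to0$, so $nz\to\infty$. Items 1 and 2 play the same role, so both $\mathbb P[X_1=Y]$ and $\mathbb P[X_1\ne Y]$ are at least $\frac12\mathbb P[X_1\ne X_2]=q(1-q)$. Any two cells of a $2\times2$ table form a row, a column or a diagonal. It follows that, for large $p$, at most one cell of $P_{X_1Y}$ has mass below $z_0=3/(n-1)$.

We express the bias through Bernstein polynomials, a standard device for plug-in estimators (see, e.g., [13]). For $N\sim{\rm Bin}(n,z)$, let
$$
r(z)=\mathbb E[N\log N]-nz\log(nz).
$$
Then $r\ge0$ by Jensen's inequality, and $r(1)=0$. The bias $\mathbb E\hat\imath_n-nI$ is the sum of $r$ over the four cell masses minus its sum over the four marginal masses.

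The second difference of $k\log k$ at $k\ge0$ is
$$
\phi(k)=\int_0^1\!\!\int_0^1\frac{d\alpha\,d\beta}{k+\alpha+\beta}\ge\frac1{k+1},
$$
and $\phi(0)=2\log2\ge1+\frac13$. For $N'\sim{\rm Bin}(n-2,z)$, we have $\mathbb E\frac1{N'+1}=\frac{1-(1-z)^{n-1}}{(n-1)z}$. Differentiating $r$ twice gives
$$
\frac{r''(z)}n=(n-1)\,\mathbb E\phi(N')-\frac1z\ge(1-z)^{n-2}\left[\frac{n-1}3-\frac{1-z}z\right].
$$
So $r$ is convex on $[z_0,1]$. Being nonnegative and zero at $1$, it is also nonincreasing there.

Let $z_1$ be the smallest cell mass, $z_4$ the mass of the diagonally opposite cell, and $z_2,z_3$ the other two. Since $z_2,z_3,z_4\ge z_0$,
$$
\begin{aligned}
r(z_4)+r(1-z_1)&\ge r(z_2+z_4)+r(z_3+z_4),\\
r(z_2)+r(1)&\ge r(z_1+z_2)+r(1-z_1),\\
r(z_1)+r(z_3)&\ge r(z_1+z_3).
\end{aligned}
$$
Adding these inequalities shows that the bias is nonnegative. ∎
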